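# Dual Variables for Weighted $f$-factors Without Shrinking

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabow proved that an edge-weighted $f$-critical multigraph has optimal dual variables that are weights of subgraphs. The $y$ duals come from maximum factors with one degree constraint lowered. The $z$ duals come from $2f$-unifactors, selected by a procedure that repeatedly shrinks a blossom and reweights the graph. We give a simpler proof of this theorem. The blossoms are the connected components formed by the circuits of all unifactors whose weight reaches a threshold. With this description, optimality of the duals is verified in the given graph, with no contraction, reweighting or induction on blossoms. We also recover the cyclic structure of the blossoms, and check that the blossoms and duals are exactly Gabow's.

## 1 Introduction

Optimal duals for weighted matching problems normally come from a primal-dual algorithm or from linear programming duality. Gabow [2] showed that they can be written down explicitly as weights of subgraphs. His main theorem [2, Theorem 5.16] does this for $f$-factors of multigraphs. This paper gives a simpler proof of that theorem.

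Informally the theorem is as follows. Consider a multigraph with real edge weights that is *critical*: it has a factor whenever a single value $f(v)$ is raised or lowered by one. Let $-y(v)$ be the maximum weight of a factor with $f(v)$ lowered. A *unifactor* uses each edge at most twice, has degrees $2f$, and its edges used once form an odd circuit. Take the heaviest unifactor, shrink its circuit to form a blossom, and repeat. Let $z(B)$ be the weight of the unifactor of blossom $B$, minus that of its parent if it has one. Then $y,z$ are optimal duals for all the raised and lowered problems simultaneously.

The proof in [2] follows this procedure through its sequence of contracted graphs. Each contraction introduces an artificial loop and new edge weights. The loops create redundant unifactors that must be excluded, so the basic lemmas need a second version. Finally the dual constraints are checked for four classes of edges, with unifactors carried back through the contractions.

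We work in the given graph. Let $H_t$ be the union of the circuits of *all* unifactors of weight at least $t$, and take the components of the graphs $H_t$ as blossoms. The new step, Lemma 4.1, says that the maximum factors belonging to the vertices of one component differ only on edges of $H_t$. Its proof looks at one edge at a time, so it never needs to know how a blossom is built from smaller ones. Both complementary slackness conditions follow: every maximum factor respects every blossom, and an edge that is not tight lies in all of these factors or in none, as its slack requires.

The closest earlier work is [2] itself, and our preliminary facts come from there. We use its tie-breaking rule. Identity (1) underlies its Lemma 5.1, and our Lemma 3.2 condenses its Lemma 5.4 and Corollary 5.5. Our Lemmas 3.3 and 3.4 adapt its Lemmas 5.6 and 5.9(i) to general vertex sets. All of these are proved here.

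Threshold components also have a history. Sebő [7] used level sets of distances in undirected graphs with conservative weights. Cygan, Gabow and Sankowski [1] obtained the blossoms for perfect matching as components of threshold graphs, by first establishing that a special optimal dual exists. Gabow and Sankowski [4] implement the shrinking procedure of [2], and relate $f$-factor blossoms to 2-edge-connected components. Gabow [3] obtains optimal $f$-factor duals from a primal-dual algorithm. The device in Lemma 4.1, spreading an equivalence relation along the edges of a connected graph, is familiar from a proof of Gallai's lemma [5].

Section 2 reviews the dual problem and Section 3 proves the preliminary facts. Section 4 defines the blossoms, proves that the duals are optimal (Theorem 4.2), and proves that the blossoms have the structure required in [2] (Theorem 4.3). The Appendix verifies that the shrinking procedure outputs these same objects; nothing earlier depends on it. Together these results give [2, Theorem 5.16]. No outside theorem is used.

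Our notation is as follows. $G=(V,E)$ is a finite multigraph with degree constraints $f:V\to\mathbb Z_+$ and weights $w:E\to\mathbb R$. Loops are allowed and count twice in degrees. The degree of $v$ in an edge set $F$ is $d(v,F)$, and $F$ is a *$g$-factor* if $d(v,F)=g(v)$ for all $v$. A function applied to a set means the sum of its values. We identify edge sets with their incidence vectors, so $+$ and $-$ are vector operations. Set difference is $\setminus$ and symmetric difference is $\oplus$.

For $S\subseteq V$, $\gamma(S)$ is the set of edges with both ends in $S$, and $\delta(S)$ is the set of edges leaving $S$. A *trail* is a walk that repeats no edge, and a *circuit* is a nonempty closed trail. A vertex, edge or circuit is *inside* $S$ if all its vertices belong to $S$.

## 2 Review of the dual problem

This section fixes the meaning of optimal duals, following [2] and [6, Ch. 32].

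The *perturbations at $v$* are the functions $f_v$ and $f^v$, obtained from $f$ by lowering and raising $f(v)$ by one. They are *in* $S$ if $v\in S$. We assume throughout that $G$ is *critical*, i.e., it has a $p$-factor for every perturbation $p$. In particular $f(V)$ is odd.

A *pair* $(S,I)$ consists of a nonempty set $S\subseteq V$ and a set $I\subseteq\delta(S)$. It *covers* the edges of $\gamma(S)\cup I$, and it is *odd* if $f(S)+|I|$ is odd. Summing degrees over $S$ shows that any $p$-factor $F$ satisfies

$$2\,|F\cap(\gamma(S)\cup I)| \;=\; p(S)+|I|-|(F\cap\delta(S))\oplus I|. \tag{1}$$

So $F$ has at most $\lfloor (p(S)+|I|)/2\rfloor$ covered edges. It *respects* the pair if it has exactly that many. Equivalently, $F\cap\delta(S)$ differs from $I$ in at most one edge.

Given real values $y$ on vertices and $z$ on pairs, define for each edge $e=uv$

$$\widehat{yz}(e)=y(u)+y(v)+\sum_{(S,I)\text{ covers }e}z(S,I).$$

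The edge is *dominated* if $\widehat{yz}(e)\ge w(e)$, *underrated* if $\widehat{yz}(e)\le w(e)$, and *tight* if both hold. The duals $y,z$ are *optimal* if $z$ is nonzero only on odd pairs and every perturbation $p$ has a $p$-factor $F$ such that:

- **(D1)** $F$ respects every pair with nonzero $z$.
- **(D2)** Every pair with negative $z$ is respected by all $p$-factors.
- **(D3)** The edges of $F$ are underrated and the remaining edges are dominated.

By (1) and (D2), no $p$-factor weighs more than the dual objective

$$\sum_v p(v)y(v)+\sum_{(S,I)}\Big\lfloor\frac{p(S)+|I|}{2}\Big\rfloor z(S,I)+\sum_e\max\{0,\,w(e)-\widehat{yz}(e)\}.$$

Conditions (D1) and (D3) say that $F$ attains this bound. They then hold for every maximum $p$-factor.

As in [2, Section 5.4], $z$ will be negative only on maximal blossoms, and not at all when $w\ge0$. One can always arrange $w\ge 0$ by adding a constant to all weights.

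To break ties, add $\epsilon^i$ to the weight of the $i$th edge. For all small $\epsilon>0$ the vectors of $\{0,1,2\}^E$ have distinct weights, in an order that does not depend on $\epsilon$. All our subgraphs are selected by this order. Our conclusions about the duals are linear equations and weak inequalities in the weights, so they remain true at $\epsilon=0$. We therefore assume that these vectors have distinct weights.

## 3 Maximum perturbations

Let $F_p$ be the maximum weight $p$-factor, called a *maximum perturbation*. Write $F_v$ and $F^v$ when $p$ is $f_v$ and $f^v$. This section compares these factors. The only consequence of tie-breaking that it uses is that each $F_p$ is unique.

### 3.1 Trails and unifactors

**Lemma 3.1** *Let $p$ and $q$ be perturbations at $u$ and $v$ respectively.*

*(i) If $D\subseteq F_p\oplus F_q$ and $F_p\oplus D$ is a $p$-factor or a $q$-factor, then it equals $F_p$ or $F_q$ respectively.*

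*(ii) The edges of $F_p\oplus F_q$ can be ordered as a trail from $u$ to $v$, so that $F_p\oplus D$ is an $f_x$-factor or an $f^x$-factor whenever $D$ is an initial segment ending at $x$.*

*(iii) Every edge of $F_v$ incident to $v$ belongs to $F^v$.*

**Proof:** (i) The sets $F_p\oplus D$ and $F_q\oplus D$ have sum $F_p+F_q$. So one is a $p$-factor, the other is a $q$-factor, and both have maximum weight.

(ii) Grow $D$ from the empty trail at $u$. Suppose $D$ ends at $x$ and $X=F_p\oplus D$ is an $r$-factor, where $r$ is a perturbation at $x$. If $r=q$ then $X=F_q$ by (i), and we are done.

Otherwise, if $r=f_x$ then $d(x,X)<d(x,F_q)$. So there is an edge $xx'\in F_q\setminus X$, and adding it to $X$ gives an $f^{x'}$-factor. Similarly, if $r=f^x$ there is an edge $xx'\in X\setminus F_q$, and deleting it gives an $f_{x'}$-factor. In both cases the edge lies in $(F_p\oplus F_q)\setminus D$, and we append it to $D$.

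(iii) Follow the trail $F_v\oplus F^v$ until it first returns to $v$. This segment $D$ is nonempty, so (i) gives $F_v\oplus D=F^v$. Since $d(v,D)=2$ and the degree of $v$ rises by 2, no edge at $v$ is deleted. $\Box$

A *unifactor* is a vector $U\in\{0,1,2\}^E$ with degrees $2f$ whose *single* edges (entries 1) form a circuit. Edges with entry 2 are *double*. The circuit is automatically odd, because the entries of $U$ sum to $f(V)$.

Call an edge $e=uv$ *symmetric* if $e\notin F_u\oplus F_v$. A *generator* is a vertex or a symmetric edge. For each generator define

$$U_v=F_v+F^v,\qquad U_e=\begin{cases}F_u+F_v+e & e\notin F_u\cup F_v,\\ F^u+F^v-e & e\in F_u\cap F_v.\end{cases}\tag{2}$$

**Lemma 3.2** *(i) For every generator $x$, $U_x$ is the unique heaviest unifactor whose circuit contains $x$.*

*(ii) If $e=uv\in F_v\setminus F_u$ then $F^v=F_u+e$.*

**Proof:** (i) In the last case of (2), Lemma 3.1(iii) gives $e\in F^u\cap F^v$. So each $U_x$ has entries in $\{0,1,2\}$, and it has degrees $2f$. Its single edges are $F_v\oplus F^v$, $(F_u\oplus F_v)+e$ or $(F^u\oplus F^v)+e$. They form a circuit through $x$ by Lemma 3.1(ii).

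Now take any unifactor $U$, with circuit $e_1,\dots,e_k$ starting at $v$ along $e_1=e=vu$. Let $Y$ consist of the double edges together with $e_1,e_3,\dots,e_k$, and let $X=U-Y$. Then $X$, $Y$, $Y-e$ and $X+e$ are factors for $f_v$, $f^v$, $f_u$ and $f^u$ respectively, and

$$U\;=\;X+Y\;=\;(Y-e)+X+e\;=\;(X+e)+Y-e.$$

Comparing with (2) term by term proves maximality and uniqueness.

(ii) $F_u+e$ is an $f^v$-factor. By Lemma 3.1(iii), $F^v-e$ is an $f_u$-factor, so $w(F_u+e)\ge w(F^v)$. $\Box$

For an example of (ii), take one edge $e=uv$ and a loop at each end, with $f(u)=1$ and $f(v)=2$. Then $F_u=\{vv\}$, $F^u=\{uu,vv\}$, $F_v=\{e\}$ and $F^v=\{e,vv\}$.

### 3.2 Closed sets

A nonempty set $S\subseteq V$ is *closed* if $F_p\oplus F_q\subseteq\gamma(S)$ for all perturbations $p,q$ in $S$. In that case $F_p\cap\delta(S)$ is the same for every $p$ in $S$, and we denote it by $I(S)$.

**Lemma 3.3** *If $S$ is closed then $(S,I(S))$ is an odd pair. Every maximum perturbation $F_p$ respects this pair, and agrees on $\gamma(S)$ with $F_r$ for some $r$ in $S$.*

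**Proof:** If $p$ is in $S$, take $r=p$. Here (1) shows that $p(S)+|I(S)|$ is even, so the pair is odd.

Otherwise choose any $q$ in $S$. Let $D$ be the segment of the trail $F_p\oplus F_q$ up to its first vertex in $S$. Then $F_p\oplus D$ is an $r$-factor for some $r$ in $S$. The segment avoids $\gamma(S)$, and $F_q$ and $F_r$ agree outside $\gamma(S)$. Hence $D\subseteq F_p\oplus F_r$, and Lemma 3.1(i) gives $F_p\oplus D=F_r$. The lemma follows because $D$ has one edge in $\delta(S)$ and none in $\gamma(S)$. $\Box$

Given a family of disjoint closed sets, call a vertex, edge or circuit *loose* if it is inside no member of the family. A unifactor is loose if its circuit is.

**Lemma 3.4** *Every loose circuit contains a loose generator. Hence the heaviest loose unifactors are exactly the heaviest of the $U_x$ with $x$ a loose generator.*

**Proof:** Suppose a loose circuit $K$ has no loose generator. Then each of its vertices lies in a member of the family. The set $L$ of its edges that join different members is nonempty and has no symmetric edge.

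The members are closed, so the set $F_p\cap L$ is the same for all $p$ in one member. By Lemma 3.2(ii), moving to the next member along $e\in L$ changes this set in exactly the edge $e$. One trip around $K$ therefore changes it in every edge of $L$. But the trip ends in the member where it began, a contradiction.

The second assertion follows from Lemma 3.2(i), since $U_x$ is loose whenever $x$ is. $\Box$

## 4 Blossoms and duals

### 4.1 The construction

For real $t$, let $H_t$ be the graph formed by the vertices and edges of the circuits of all unifactors of weight at least $t$. A *blossom* is the vertex set of a connected component of some $H_t$.

As $t$ decreases, the circuits arrive one at a time. A circuit inside an existing blossom creates no new blossom. Any other circuit creates one new blossom $B$, the union of its own vertices and the existing blossoms it meets. Let $U(B)$ be the unifactor that creates $B$. It is the heaviest unifactor that is loose for the maximal existing blossoms.

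The blossoms form a laminar family, and they cover $V$ since each $U_v$ exists. So they are the interior nodes of a forest $\mathcal B$ whose leaves are the vertices. The children of $B$ are the maximal blossoms properly contained in $B$, and the vertices of $B$ that lie in none of them. A singleton blossom $\{v\}$ is a different node from its child, the leaf $v$.

**Lemma 4.1** *Let $B$ be a blossom and $t=w(U(B))$. Then $F_p\oplus F_q\subseteq E(H_t)$ for all $p,q$ in $B$. In particular $B$ is closed.*

**Proof:** Write $p\sim q$ if $F_p\oplus F_q\subseteq E(H_t)$. This is an equivalence relation. If a generator $x$ belongs to $H_t$ then $w(U_x)\ge t$ by Lemma 3.2(i), so $H_t$ contains the entire circuit of $U_x$. Consequently:

- A vertex $v$ of $H_t$ has $f_v\sim f^v$.
- A symmetric edge $uv$ of $H_t$ has $f_u\sim f_v$ or $f^u\sim f^v$.
- Any other edge of $H_t$, say $uv\in F_v\setminus F_u$, has $f_u\sim f^v$ by Lemma 3.2(ii).

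Since $B$ is connected in $H_t$, all perturbations in $B$ are equivalent. Finally $F_p\oplus F_q$ is a trail of $H_t$ that starts in the component $B$, so it stays inside $B$. $\Box$

### 4.2 Deriving the duals

Identify each blossom $B$ with the pair $(B,I(B))$. Define

$$y(v)=-w(F_v),\qquad z(B)=\begin{cases}w(U(B)) & B\text{ is a root of }\mathcal B,\\ w(U(B))-w(U(B')) & B\text{ has parent }B',\end{cases}\tag{3}$$

and let $z$ vanish on all other pairs. These values are integers when the given weights are. A parent is created after its children, so $z(B)\ge0$ for every nonroot. If $w\ge0$ the same is true for roots.

**Theorem 4.2** *For every critical multigraph with real edge weights, the duals (3) are optimal.*

**Proof:** We verify (D1)–(D3) with $F=F_p$. Lemmas 4.1 and 3.3 show that every blossom is an odd pair respected by every $F_p$. This gives (D1).

For (D2), note that every generator $x$ lies on the circuit of $U_x$, and so is inside a root. By Lemma 3.4 every circuit is inside a root. So each edge leaving a root is a bridge. Whether a bridge belongs to a $p$-factor is determined by the parity of the sum of $p$ over one of its sides. Hence every $p$-factor agrees with $F_p$ on these edges, and respects every root.

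For (D3), fix an edge $e=uv$, possibly a loop. Let $\mu$ be the total $z$ value of the blossoms containing both $u$ and $v$. The first circuit through $v$ is that of $U_v$, so the $z$ values of the blossoms containing $v$ telescope to $w(U_v)$. The blossoms containing $v$ but not $u$ therefore have total value $w(U_v)-\mu$. They cover $e$ exactly when $e\in F_v$. Thus $\widehat{yz}(e)=\mu+a(u)+a(v)$, where

$$a(v)=\begin{cases}y(v)=-w(F_v)& e\notin F_v,\\ y(v)+w(U_v)-\mu=w(F^v)-\mu & e\in F_v,\end{cases}$$

and similarly for $u$. Now (2) and Lemma 3.2(ii) give

$$\widehat{yz}(e)-w(e)=\begin{cases}\mu-w(U_e) & e\notin F_u\cup F_v,\\ w(U_e)-\mu & e\in F_u\cap F_v,\\ 0 & e\in F_u\oplus F_v.\end{cases}\tag{4}$$

A tight edge satisfies (D3), so suppose $e$ is not tight. Then $e$ is symmetric and $\mu\ne w(U_e)$. Once the circuit of $U_e$ has arrived, $u$ and $v$ lie in a common blossom. So the smallest blossom $B$ containing both satisfies

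$$\mu=w(U(B))>w(U_e).$$

By (4), $e$ is underrated if $e\in F_v$ and dominated if $e\notin F_v$.

It remains to show that every $F_p$ agrees with $F_v$ on $e$. Since $\mu>w(U_e)$, Lemma 3.2(i) shows $e\notin E(H_\mu)$. By Lemma 4.1, every $F_r$ with $r$ in $B$ agrees with $F_v$ on $e$. By Lemma 3.3, every $F_p$ agrees with some such $F_r$ on $\gamma(B)$, which contains $e$. $\Box$

### 4.3 The blossom forest

Theorem 5.16 of [2] says that $y$, $z$ and $\mathcal B$ form an *optimum $f$-factor structure*. That notion is described there by analogy with matching. Beyond optimal duals, it asks for a blossom forest in the sense of [2, Definition 5.13] whose circuit edges are tight. We now state these requirements and verify them.

For a leaf $v$, let $I(v)$ be the set of edges of $F^v$ incident to $v$, so $d(v,I(v))=f(v)+1$. For a blossom $B$, form a graph $G_B$ as follows. Replace each child $A$ that is a blossom by one vertex, delete $\gamma(A)$, add a new loop $\ell_A$, and set $\bar f(A)=|I(A)|+1$. On the other vertices let $\bar f=f$.

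$\mathcal B$ is a *blossom forest* if every blossom $B$ has a *circuit* $C(B)$ and a set of *chords* $CH(B)$ in $G_B$ with the following properties. Here $A$ ranges over the children of $B$.

- **(B1)** Apart from new loops, $C(B)$ is a cycle through all the children. If there is only one child, it is a leaf and the cycle is a loop. The cycle edges at a leaf $v$ belong to $I(v)$. The loop $\ell_A$ is in $C(B)$ iff exactly one of the two cycle edges at $A$ is in $I(A)$.
- **(B2)** $I(B)$ consists of the edges of $\bigcup_A I(A)$ that leave $B$. $CH(B)$ consists of the other edges of $\bigcup_A I(A)$ that are not in $C(B)$, together with each $\ell_A$ for which both cycle edges at $A$ are in $I(A)$.
- **(B3)** $|C(B)|$ is odd, and $\bar f(A)=d(A,C(B))/2+d(A,CH(B)\cup I(B))$.

**Theorem 4.3** *For every critical multigraph with real edge weights, $\mathcal B$ is a blossom forest. Under the duals (3), an edge of $G$ that is incident in $G_B$ to a child of $B$ is tight if it is in $C(B)$, underrated if it is in $CH(B)\cup I(B)$, and dominated otherwise.*

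**Proof:** Let $U=U(B)$ have circuit $K$. By Lemma 3.4, $U=U_x$ for a generator $x$ that is inside no earlier blossom. Let $F_p$ and $F_q$ be the two factors in the expression (2) for $U_x$.

**Claim** *In $G_B$, the surviving edges of $K$ have degree 2 at each child $A$. Any other edge of $G$ at $A$ is double in $U$ iff it belongs to $I(A)$.*

If $A$ is a leaf $v$ then $U=U_v=F_v+F^v$. By Lemma 3.1(iii), the edges at $v$ used by $U$ are exactly those of $I(v)$, and the single ones have total degree 2.

Suppose $A$ is a blossom. On $\delta(A)$, $F_p$ equals $I(A)$ if $p$ is in $A$, and otherwise differs from it in at most one edge (Lemma 3.3). The same holds for $F_q$. Using brackets for indicators, and the fact that $x$ is not inside $A$, we get

$$\sum_{e\in\delta(A)}\big|\,U(e)-2[e\in I(A)]\,\big|\;\le\;[p\text{ not in }A]+[q\text{ not in }A]+[x\in\delta(A)]\;=\;2.$$

The circuit $K$ meets $A$ and is not inside it, so it has at least two edges in $\delta(A)$. Each contributes 1 to the sum. So there are exactly two, and all other terms vanish. $\diamondsuit$

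For a child blossom $A$, let $j_A=|K\cap I(A)|\in\{0,1,2\}$. Let $\bar U$ be the vector on $G_B$ that agrees with $U$ on surviving edges and has entry $j_A$ on $\ell_A$. Take $C(B)$ to be its single edges, and $CH(B)$ to be its double edges with both ends among the children.

The formula for $I(B)$ holds because $I(B)=F^v\cap\delta(B)$ for every $v\in B$. The rest of (B1) and (B2) follows from the claim, the description of $I(v)$ in its proof, and the connectedness of $K$.

The degree of $\bar U$ at a child blossom $A$ is

$$2+2(|I(A)|-j_A)+2j_A=2\bar f(A).$$

So $\bar U$ has degrees $2\bar f$, which gives the equation in (B3). Each pair $(A,I(A))$ is odd, so $\bar f$ has odd total, as $f$ does. The entries of $\bar U$ sum to this total, and hence $|C(B)|$ is odd.

Finally consider an edge $e$ as in the theorem. If $e\in C(B)$, then $B$ is the smallest blossom containing its ends, and $e\in E(H_\mu)$ for $\mu=w(U(B))$. The last paragraph of the proof of Theorem 4.2 shows that such an edge must be tight. If $e\notin C(B)$ then $e\ne x$ and $U(e)\in\{0,2\}$. So $e\in F_p$ iff $e$ is double, that is, iff $e\in CH(B)\cup I(B)$. Now apply (D3). $\Box$

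## 5 Conclusions

When $f\equiv1$, no $F_v$ has an edge at $v$. Then every edge is symmetric and every blossom has $I(B)=\emptyset$. The graph $H_t$ consists of the edges $uv$ with $w(F_u)+w(F_v)+w(uv)\ge t$, the analog for critical graphs of the threshold graphs of [1]. For general $f$, the extra work in proving optimality lies mainly in the last two lines of (4) and in the possibility of several roots.

Gabow [2] asks whether matroid parity has duals with a similar interpretation. The present proof suggests a more specific question: does some form of Lemma 4.1 hold for linear matroid parity?

## A Agreement with the shrinking procedure

This appendix shows that the procedure of [2, Section 5.3] produces the forest and duals of Section 4.

One step of the procedure selects the heaviest *irredundant* unifactor of the current graph, meaning one whose circuit is not just a loop introduced by an earlier step. The procedure halts if there is none. Let $S$ be the vertex set of the circuit, and let $I$ be the set of double edges leaving $S$. The next graph $\bar G$ replaces $S$ by a vertex $s$ with $\bar f(s)=|I|+1$, and replaces $\gamma(S)$ by a new loop $\ell$.

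For $v\in S$ put $c_v=w(F_v\cap\gamma(S))$ and $c^v=w(F^v\cap\gamma(S))$. Let $v(e)$ be the end in $S$ of an edge $e\in\delta(S)$. Let $J=\sum_{e\in I}c^{v(e)}-W$, where $W$ is sufficiently large. The weights at $s$ become

$$\bar w(e)=\begin{cases}w(e)-c^{v(e)} & e\in I,\\ w(e)+c_{v(e)}+J & e\in\delta(S)\setminus I,\\ J & e=\ell,\end{cases}$$

and the other weights are unchanged. A perturbation $p$ of $f$ corresponds to the perturbation $\bar p$ of $\bar f$ with the same sign at the image vertex. The following is the calculation of [2, Lemma 5.12].

**Lemma A.1** *Suppose the current graph is critical with unique maximum perturbations, $S$ is closed, and $I=I(S)$. Then $\bar G$ is critical with unique maximum perturbations. Apart from $\ell$, its maximum $\bar p$-factor is $F_p\setminus\gamma(S)$. For each generator $x$ not inside $S$, the weight of $U_x$ drops by exactly $2W$ in passing to $\bar G$.*

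**Proof:** Call an edge at $s$ *costly* if it is not in $I$. These are the edges whose weight includes the term $-W$. The degree required at $s$ forces a $\bar p$-factor to have at least one costly edge, unless $p=f_v$ with $v\in S$, when the lower bound is zero.

The table lists the ways to meet this lower bound. In each case, discarding $\ell$ and inserting the indicated edges lifts the $\bar p$-factor to a $p$-factor.

| $p$ | edges at $s$ | inserted edges | gain in weight |
|---|---|---|---|
| not in $S$ | $I+e$, $\;e\in\delta(S)\setminus I$ | $F_{v(e)}\cap\gamma(S)$ | $W$ |
| not in $S$ | $I-e+\ell$, $\;e\in I$ | $F^{v(e)}\cap\gamma(S)$ | $W$ |
| $f_v$, $\;v\in S$ | $I$ | $F_v\cap\gamma(S)$ | $W+c_v+J$ |
| $f^v$, $\;v\in S$ | $I+\ell$ | $F^v\cap\gamma(S)$ | $W+c^v$ |

For fixed $p$, lifting is injective and its gain is constant. By Lemma 3.3, $F_p$ is itself a lift, since the degrees in $S$ force the perturbation $r$ of that lemma to be the one in the table. So the lower bound is attained, and for large $W$ every maximum $\bar p$-factor attains it. Hence the unique maximum is the factor that lifts to $F_p$.

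In (2), each of the two factors now loses $W$. An additional loss of $c_v+J$ or $c^v$ occurs only when $x\in\delta(S)$, and it is cancelled by the change in the weight of $x$. $\Box$

**Proposition A.2** *On a critical multigraph, with ties broken as in Section 2, the procedure creates the blossoms of Section 4.1 in the same order, with the same sets $I(B)$, $C(B)$ and $CH(B)$. The unifactor it selects for $B$ is the image of $U(B)$.*

**Proof:** Assume this holds for the steps so far, and that each of them satisfied the hypotheses of Lemma A.1. Then the current graph $G'$ is critical. Apart from new loops, its unique maximum perturbations are the restrictions of those of $G$.

The use of a new loop by a factor is determined by the degree of its vertex and the other edges there. Hence a closed set of $G$ that splits no contracted vertex has a closed image in $G'$. In particular the contracted vertices are closed singletons, and irredundant means loose for this family.

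Apply Lemma 3.4 to $G'$ with these singletons, and to $G$ with the maximal existing blossoms. The loose generators are the same in both graphs. By Lemma A.1, the weights of their unifactors differ by a common constant. So either both constructions halt, or both select $U_x$ for the same $x$.

In the latter case, (2) shows that the unifactor selected in $G'$ agrees on surviving edges with $U(B)$, where $B$ is the next blossom. Its entries on new loops are forced by degrees. So its circuit, chords and double leaving edges are $C(B)$, $CH(B)$ and $I(B)$. The vertex set of its circuit is the image of $B$, which is closed. Thus Lemma A.1 applies to this step as well. $\Box$

To define $z$, [2] lifts the selected unifactor to $G$ as $U_e$, for a symmetric edge $e$ of $G$ on its circuit. Such an edge lies on the circuit of $U(B)$ and is inside no earlier blossom, so $U_e=U(B)$. Hence (3) gives exactly the duals of [2, equation (10)].
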